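# Risk Aversion and the Loss Distribution of an Interbank Game with Common Noise: First Defaults, Majority Defaults and Total Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the risk-sensitive interbank game of Ren and Firoozi at its linear feedback equilibrium, and ask which sizes of crisis become less likely when banks are more risk-averse. The market average does not depend on risk aversion, but the number of defaults does. For any number of banks and any initial reserves, the time of the first default is stochastically nondecreasing in risk aversion. In the mean field limit with equal initial reserves, risk aversion strictly lowers the probability that more than a fraction $\alpha$ of the banks default, for every $0<\alpha\le 1/2$. The level $1/2$ cannot be increased.

For total collapse the effect is reversed. With equal or Gaussian initial reserves, all $N$ banks default with probability $N^{-\beta+o(1)}$, and $\beta$ strictly decreases with risk aversion. With equal initial reserves, $\beta$ is given by a Sturm–Liouville eigenvalue, and on the probit scale the limiting loss has a Vasicek upper tail whose two parameters we identify.

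*Keywords:* risk sensitivity, mean field games, common noise, interbank market, loss distribution, Gaussian inequalities.

## 1. Introduction

### 1.1. Literature Review

Carmona et al. (2015) model interbank lending as a linear-quadratic game in which risk-neutral banks steer their log-reserves toward the market average. They construct Nash equilibria and show that the average is unaffected by the lending rate. Their simulations indicate that faster lending moves the loss distribution toward its two extremes, an effect they call flocking to default. Garnier et al. (2013) find a related trade-off between individual and systemic risk in a bistable model, using large deviations. Bernou et al. (2025) obtain convex order comparisons for McKean–Vlasov processes with common noise and apply them to the interbank model.

Risk-sensitive mean field games are studied by Tembine et al. (2014), Liu et al. (2023) and Chen and Huang (2026), among others. Ren and Firoozi (2024) include a common noise and give the banks of Carmona et al. an exponential cost. They compute the default probabilities of one bank and of the market average numerically, and report that risk aversion lowers both.

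For one-period Gaussian portfolios, the limiting fraction of defaults has the explicit law of Vasicek (2002). Large losses in static factor models are analyzed by Glasserman et al. (2007) and Deng et al. (2025). When default is a first passage, the loss depends on the whole path of the common noise and is described by a stochastic partial differential equation (Bush et al., 2011). Related asymptotics concern a fixed number of firms with large capital (Dębicki et al., 2020), or long-time survival above a typical Brownian path (Mallein and Miłoś, 2015). We know of no earlier ordering of equilibrium loss distributions by risk aversion, and no earlier computation of the exponent of total collapse in the interbank model with common noise.

Our proofs use several ideas from Gaussian geometry. Anderson (1955) compares Gaussian measures of symmetric convex sets. Mudholkar (1966) replaces central symmetry by invariance under a group, and Milman et al. (2026, Lemma 1.13) treat convex sets with Gaussian barycenter zero. Fogarty (2026) shows that no symmetry is needed for convex sets of measure at least $1/2$. We use his argument, in a strict form on path space, in Theorem 5. Variational problems over measures similar to (8) below describe high minima of Gaussian processes (Adler et al., 2014).

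### 1.2. Problem Description

In the mean field limit, the conditional default probability that Ren and Firoozi compute along two paths of the common noise is also the fraction of banks that default. We ask how the *distribution* of this fraction responds to risk aversion. The contributions, all for the linear feedback equilibrium, are as follows.

- For every finite population and all initial reserves, the first default time is stochastically nondecreasing in risk aversion (Theorem 4). The corresponding statement fails for every later default.
- For the infinite population with equal initial reserves, risk aversion strictly reduces any loss of at most one half, on every path of the common noise (Theorem 5). This rests on a Riccati identity that orders the covariances of entire equilibrium paths (Proposition 3). The statement fails above one half, and it fails for dispersed Gaussian initial reserves.
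- For equal or Gaussian initial reserves, we determine the exponent of total collapse and show that it strictly decreases with risk aversion (Proposition 6 and Theorems 7 and 8).

Thus, in a large market of initially identical banks, a rise in risk aversion makes a majority default less likely, yet multiplies the probability that every bank defaults by a positive power of $N$.

### 1.3. Paper Organization

Sections 2 and 3 present the finite- and infinite-population models. Section 4 solves them and compares the equilibria. Section 5 contains the results on defaults and the examples showing their sharpness. Section 6 concludes.

## 2. Finite-Population Model

### 2.1. Dynamics

Let $w^0,w^1,\dots$ be independent standard Brownian motions and let $N\ge2$. On $[0,T]$, the log-reserve of bank $i$ satisfies

$$dx^i_t=\{a(x^{[N]}_t-x^i_t)+u^i_t+b(t)\}dt+\sigma_1dw^i_t+\sigma_0dw^0_t,\qquad x^{[N]}_t=\frac1N\sum_{j=1}^Nx^j_t. \tag{1}$$

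Here $u^i$ is the transaction rate, $b$ is a continuous liquidity function, $\sigma_0=\sigma\rho$ and $\sigma_1=\sigma\sqrt{1-\rho^2}$. The default threshold is a constant $\theta$.

**Assumption 1.** The initial states are independent $\mathcal N(\bar x_0,v)$ variables, independent of the noises, with $\bar x_0>\theta$ and $v\ge0$.

The case $v=0$ is that of equal initial reserves.

### 2.2. Filtration and Admissible Controls

Let $(\mathcal F_t)$ be generated by the initial states and the noises. A control is admissible if it is progressively measurable and, for some constant $C$,

$$|u_t|\le C\Big(1+\max_j|x_0^j|+\max_j\sup_{s\le t}|w^j_s|\Big).$$

This class contains the linear state feedbacks with continuous coefficients. When one bank deviates, the others keep their feedback laws.

### 2.3. Cost Functional

With $y^i=x^i-x^{[N]}$, bank $i$ minimizes

$$J^i=\frac1\kappa\log\mathbb E\big[e^{\kappa\mathcal G^i}\mid\mathcal F_0\big],\qquad \mathcal G^i=\frac{\hat q}2(y^i_T)^2+\frac12\int_0^T\big\{q(y^i_t)^2+2\xi y^i_tu^i_t+(u^i_t)^2\big\}dt. \tag{2}$$

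The degree of risk aversion $\kappa\ge0$ is the parameter $1/\gamma$ of Ren and Firoozi. For $\kappa=0$ we set $J^i=\mathbb E[\mathcal G^i\mid\mathcal F_0]$. A control that minimizes (2) for all initial states also minimizes the unconditional cost. Write $c=a+\xi$ and $\tilde q=q-\xi^2$.

**Assumption 2.** $\sigma>0$, $0<\rho<1$, $a,\xi,\hat q,\tilde q\ge0$ and $\hat q+\tilde q>0$.

Both assumptions hold throughout unless stated otherwise.

## 3. Infinite-Population Model

For $N=\infty$, the average in (1) and (2) is replaced by a process $\bar x$ adapted to the filtration $(\mathcal F^0_t)$ of $w^0$. Bank $i$ observes $(x^i_0,w^i,w^0)$, and admissibility is defined with these variables. In equilibrium, each bank responds optimally to $\bar x$, and $\bar x_t=\mathbb E[x^i_t\mid\mathcal F^0_t]$.

To treat both models together, we put $n=1-1/N$, with $1/\infty=0$ and $x^{[\infty]}=\bar x$.

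## 4. Solutions to the Models

### 4.1. Nash Equilibrium

Let $\mathcal R_N$ be the set of $\kappa\ge0$ for which

$$\dot\Pi_t=\Big(1+\frac1N-\kappa\sigma_1^2\Big)\Pi_t^2+2c\Pi_t-n\tilde q,\qquad \Pi_T=n\hat q, \tag{3}$$

has a solution on $[0,T]$. It contains $[0,\sigma_1^{-2}]$, because in that range $0\le\Pi_t\le\hat q+\tilde qT$. Define

$$k_t=c+\Pi_t,\qquad K_t=\int_0^tk_s\,ds.$$

The next result is due to Carmona et al. (2015) for $\kappa=0$. For $N=\infty$ it is a reduced form of the solution of Ren and Firoozi (2024). The proof follows the completion of squares of Duncan (2013).

**Theorem 1.** *Let $2\le N\le\infty$ and $\kappa\in\mathcal R_N$. The feedbacks $u^i_t=(\xi+\Pi_t)(x^{[N]}_t-x^i_t)$ form a Nash equilibrium, under which*

$$dx^i_t=\{k_t(x^{[N]}_t-x^i_t)+b(t)\}dt+\sigma_1dw^i_t+\sigma_0dw^0_t. \tag{4}$$

*The market state $x^{[N]}$ does not depend on $\kappa$. In particular, $\bar x_t=\bar x_0+\int_0^tb+\sigma_0w^0_t$.*

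*Proof.* Let the other banks use the stated feedback or, if $N=\infty$, let $\bar x$ be as stated. Let bank $i$ use an admissible control $u$, and put $y=y^i$ and $\tilde u=u+(\xi+\Pi)y$. For finite $N$, the other banks' controls sum to $(\xi+\Pi)y$. In both cases

$$dy=(-ky+n\tilde u)dt+\sigma_1\sqrt n\,dB$$

for a standard Brownian motion $B$. The running cost equals $\frac12\{\tilde qy^2+(\tilde u-\Pi y)^2\}$. Itô's formula for $\Pi y^2/(2n)$, together with (3), gives

$$\mathcal G^i=\frac{\Pi_0y_0^2}{2n}+\frac{\sigma_1^2}2\int_0^T\Pi\,dt+\frac12\int_0^T\tilde u^2dt+M_T-\frac\kappa2\langle M\rangle_T,\qquad M_t=\frac{\sigma_1}{\sqrt n}\int_0^t\Pi y\,dB.$$

Given the initial states, $y$ grows at most linearly in the running maximum of the noises. Hence $M$ and $\exp(\kappa M-\kappa^2\langle M\rangle/2)$ are martingales (Karatzas and Shreve, 1991, Corollary 3.5.16). It follows that $\tilde u=0$ is optimal.

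For finite $N$, averaging (4) removes $k$. For $N=\infty$, the optimal $y$ is centered and independent of $w^0$, so the consistency condition holds. ∎

All results below concern this equilibrium.

**Remark.** The interbank coefficient equations of Ren and Firoozi are solved, in their notation, by $\Lambda=-\Pi$, $\Delta=\Pi$ and $\Upsilon=\Gamma=0$, with $\Pi$ as in (3) for $N=\infty$. The probability that the market state reaches $\theta$ is therefore exactly independent of risk aversion. The dependence reported in their numerical experiments is not a property of this equilibrium, which is one reason to study the number of defaults instead.

### 4.2. Dependence on Risk Aversion

From now on, $\kappa_1<\kappa_2$ are two elements of $\mathcal R_N$, and a superscript indicates the value of $\kappa$.

**Lemma 2.** *On $[0,T)$ we have $0<\Pi^{\kappa_1}<\Pi^{\kappa_2}$.*

*Proof.* Equation (3) has the form $\dot\Pi=A\Pi-n\tilde q$ with $A$ continuous. Variation of constants and $\hat q+\tilde q>0$ give positivity. The difference $D=\Pi^{\kappa_2}-\Pi^{\kappa_1}$ solves

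$$\dot D=\tilde AD-(\kappa_2-\kappa_1)\sigma_1^2(\Pi^{\kappa_1})^2,\qquad D_T=0,$$

with $\tilde A$ continuous, and the same argument applies. ∎

Now let $N=\infty$, and put $m_t=\bar x_0-\theta+\int_0^tb$. A representative bank satisfies

$$x^i_t-\theta=m_t+\sigma_0w^0_t+Y_t,\qquad Y_t=(x^i_0-\bar x_0)e^{-K_t}+Z_t,\qquad Z_t=\sigma_1\int_0^te^{-(K_t-K_s)}dw^i_s. \tag{5}$$

Let $\mathcal C=C[0,T]$, and let $\mathcal C_0$ consist of the paths starting at $0$. For a finite signed measure $\mu$, write $\mu(f)=\int f\,d\mu$. If $X$ is a centered Gaussian element of $\mathcal C$, the unit ball $\mathbb B_X$ of its Cameron–Martin space is compact in $\mathcal C$, and

$$\operatorname{sd}\mu(X)=\sup_{h\in\mathbb B_X}\mu(h), \tag{6}$$

where sd denotes standard deviation (Bogachev, 1998). Let $H$ be the Cameron–Martin space of $w^0$, with $\|h\|_H^2=\int_0^T\dot h^2dt$.

**Proposition 3.** *Let $N=\infty$. The Cameron–Martin space of $Z^\kappa$ is $H$, with norm*

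$$\|h\|_\kappa^2=\frac{\|h\|_H^2+Q_\kappa(h)}{\sigma_1^2},\qquad Q_\kappa(h)=\int_0^TV_th_t^2dt+(c+\hat q)h_T^2,\qquad V_t=c^2+\tilde q+\kappa\sigma_1^2\Pi_t^2. \tag{7}$$

*Moreover, $Z^{\kappa_1}$ has the law of $Z^{\kappa_2}+U$, where $U$ is an independent centered Gaussian element of $\mathcal C_0$. It satisfies $\operatorname{Var}U_t>0$ for $t>0$, and $\operatorname{Var}U_t=o(t)$ as $t\downarrow0$.*

*Proof.* By (5) and integration by parts,

$$\sigma_1^2\|h\|_\kappa^2=\int_0^T(\dot h+kh)^2dt=\|h\|_H^2+\int_0^T(k^2-\dot k)h^2dt+k_Th_T^2.$$

Equation (3) gives $k^2-\dot k=V$ and $k_T=c+\hat q$, which proves (7).

By Lemma 2, $V$ increases with $\kappa$. Thus (6) shows that the covariance of $Z^{\kappa_1}$ minus that of $Z^{\kappa_2}$ is positive semidefinite. Let $U$ be centered Gaussian with this covariance. Since $\mathbb E(U_t-U_s)^2\le\mathbb E(Z^{\kappa_1}_t-Z^{\kappa_1}_s)^2\le C|t-s|$, it has a continuous version. Finally,

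$$\operatorname{Var}Z^\kappa_t=\sigma_1^2\int_0^te^{-2(K_t-K_s)}ds=\sigma_1^2t+O(t^2),$$

and this strictly decreases with $\kappa$ for $t>0$. ∎

## 5. Individual Default and Systemic Risk

### 5.1. Definitions and Gaussian Inequalities

Bank $i$ defaults at $\tau^i=\inf\{t:x^i_t\le\theta\}$. As in Carmona et al. (2015), it remains in the system afterwards. The losses in the finite and infinite populations are

$$L^{[N]}_t=\frac1N\sum_{i=1}^N\mathbf 1_{\{\tau^i\le t\}},\qquad L_t=\mathbb P(\tau^i\le t\mid w^0).$$

Let $\Phi$ be the standard normal distribution function. For a centered Gaussian element $X$ of $\mathcal C$ and a Borel set $A\subset\mathcal C$, we use three inequalities.

- **(G1)** If $A$ is convex, then $f\mapsto\Phi^{-1}\mathbb P(X+f\in A)$ is concave on any convex set where it is finite (Ehrhard, 1983).
- **(G2)** If $h\in r\mathbb B_X$, then $\Phi^{-1}\mathbb P(X+h\in A)\ge\Phi^{-1}\mathbb P(X\in A)-r$ (Kuelbs and Li, 1998).
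- **(G3)** For $r\ge0$, $\Phi^{-1}\mathbb P(X\in A+r\mathbb B_X)\ge\Phi^{-1}\mathbb P(X\in A)+r$ (Borell, 1975).

For $f\in\mathcal C$, define the survival probability

$$S_t(X,f)=\mathbb P(X_s+f_s>0\text{ for all }s\le t).$$

By (5), the value of $L_t$ on a common noise path $w\in\mathcal C_0$ is $1-S_t(Y,m+\sigma_0w)$.

Suppose that $X$ is one of $Y$, $Z$ and $Z+\sigma_0w^0$, that $t>0$, and that $f_0>0$. The support of $X$ contains $\mathcal C_0$, so $0<S_t(X,f)<1$. By (G1), $\Phi^{-1}S_t(X,f)$ is concave in $f$, and hence continuous under constant shifts of $f$. Being also monotone in $f$, it is continuous in the uniform norm. In particular, $L_t$ is continuous in $w$ and in $\theta<\bar x_0$.

### 5.2. The First Default

**Theorem 4.** *Let $2\le N<\infty$ and $\kappa_1<\kappa_2$ in $\mathcal R_N$. The initial states may have any joint law independent of the noises. For each $t\le T$, the probability*

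$$\mathbb P\Big(\min_i\tau^i>t\ \Big|\ \mathcal F_0,\ (x^{[N]}_s)_{s\le T}\Big)$$

*is at least as large under $\kappa_2$ as under $\kappa_1$.*

*Proof.* The vector $y=(x^i-x^{[N]})_{i\le N}$ lies in the hyperplane $\mathbb R^N_0$ of vectors with sum zero. It solves $dy=-ky\,dt+\sigma_1dB$, where $B$ is the orthogonal projection of $(w^1,\dots,w^N)$ onto $\mathbb R_0^N$. Since $B$ is independent of $\mathcal F_0$ and $x^{[N]}$, we may fix $y_0$ and the market path.

Let $\mathcal S$ be the class of log-concave, permutation-invariant functions $\varphi:\mathbb R^N_0\to[0,1]$. It is closed under products and dilations. It is also closed under convolution with isotropic Gaussian laws (Prékopa, 1973). The permutations of any $y\in\mathbb R^N_0$ average to $0$, so $\varphi(0)\ge\varphi(y)$. Log-concavity then gives

$$\varphi(ry)\ge\varphi(y)\qquad\text{for }0\le r\le1,\ \varphi\in\mathcal S. \tag{$*$}$$

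The transition operator of $y$ from time $s$ to time $s'>s$ is $P^\kappa\varphi(y)=\mathbb E\varphi(\varsigma(\omega y+\Xi))$, where $\Xi$ is standard Gaussian on $\mathbb R^N_0$ and

$$\varsigma^2=\sigma_1^2\int_s^{s'}e^{-2(K_{s'}-K_r)}dr,\qquad \omega^{-2}=\sigma_1^2\int_s^{s'}e^{2(K_r-K_s)}dr.$$

By Lemma 2, both $\varsigma$ and $\omega$ decrease with $\kappa$. Decreasing $\varsigma$ cannot decrease $P^\kappa\varphi$, by $(*)$ for $\varphi$. Neither can decreasing $\omega$, by $(*)$ for the function $y\mapsto\mathbb E\varphi(\varsigma(y+\Xi))$. Thus $P^\kappa$ preserves $\mathcal S$, and $P^{\kappa_2}\varphi\ge P^{\kappa_1}\varphi$ on $\mathcal S$.

For $\eta>0$, the indicator of $A_s=\{y:\min_iy_i\ge\theta+\eta-x^{[N]}_s\}$ belongs to $\mathcal S$. Backward induction shows that, on any finite grid in $[0,t]$, the probability that $y_s\in A_s$ at all grid times is at least as large under $\kappa_2$. Refine the grid dyadically, using continuity of the paths, and then let $\eta\downarrow0$. ∎

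### 5.3. Losses up to One Half

**Theorem 5.** *Let $N=\infty$, $\kappa_1<\kappa_2$ in $\mathcal R_\infty$, and $0<t\le T$.*

*(i) Consider a bank starting at $x\in(\theta,\bar x_0]$. Let $p^\kappa$ be its probability of default by time $t$, either unconditional or conditional on a given common noise path $w\in\mathcal C_0$. If $p^{\kappa_1}\le1/2$, then $p^{\kappa_2}<p^{\kappa_1}$.*

*(ii) Let $v=0$. On every path, $L^{\kappa_1}_t\le1/2$ implies $L^{\kappa_2}_t<L^{\kappa_1}_t$. For $0<\alpha\le1/2$,*

$$\mathbb P(L^{\kappa_2}_t\ge\alpha)<\mathbb P(L^{\kappa_1}_t>\alpha).$$

*Proof.* (i) In the conditional case, put

$$X=Z^{\kappa_2},\qquad f=m+\sigma_0w+(x-\bar x_0)e^{-K^{\kappa_1}}.$$

In the unconditional case, put $X=Z^{\kappa_2}+\sigma_0w^0$ and omit $\sigma_0w$ from $f$. For $u\in\mathcal C_0$, let $F(u)=\Phi^{-1}S_t(X,f+u)$. Proposition 3, Lemma 2 and $x\le\bar x_0$ give

$$1-p^{\kappa_1}=\mathbb E\Phi(F(U)),\qquad 1-p^{\kappa_2}\ge\Phi(F(0)).$$

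By concavity, $F(U)+F(-U)\le2F(0)$. We claim that this is strict with positive probability. Write $\varsigma_s=\operatorname{sd}X_s$. Testing survival at a single time gives, for $s,s'\in(0,t]$,

$$F(U)+F(-U)\le\frac{f_s+U_s}{\varsigma_s}+\frac{f_{s'}-U_{s'}}{\varsigma_{s'}}.$$

If the claim failed, the centered Gaussian variable $U_s/\varsigma_s-U_{s'}/\varsigma_{s'}$ would be bounded below, and hence zero. Then $\operatorname{Var}U_s/\varsigma_s^2$ would be constant on $(0,t]$. This is impossible, because by Proposition 3 the ratio is positive and tends to $0$ as $s\downarrow0$.

We now symmetrize as in Fogarty (2026). With $D=F(U)-F(0)$, the claim and the symmetry of $U$ give

$$1-p^{\kappa_1}<\tfrac12\,\mathbb E\big[\Phi(F(0)+D)+\Phi(F(0)-D)\big]\le\max\{\Phi(F(0)),\tfrac12\}.$$

The last inequality holds because $\Phi(z+D)+\Phi(z-D)$ is at most $2\Phi(z)$ when $z\ge0$, and at most $1$ when $z\le0$. If $p^{\kappa_1}\le1/2$, the maximum must equal $\Phi(F(0))$, which proves (i).

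(ii) The first statement is (i) with $x=\bar x_0$. It gives $\{L_t^{\kappa_2}\ge\alpha\}\subset\{L_t^{\kappa_1}>\alpha\}$.

Along the paths $w_s=rs$, the loss $L_t^{\kappa_2}$ is continuous in $r$, with limits $1$ at $-\infty$ and $0$ at $+\infty$. At the largest $r$ where it equals $\alpha$, we have $L_t^{\kappa_1}>\alpha$. For slightly larger $r$, therefore, $L_t^{\kappa_2}<\alpha<L_t^{\kappa_1}$. These inequalities define a nonempty open subset of $\mathcal C_0$, which has positive Wiener measure. ∎

### 5.4. Total Collapse in the Infinite Population

Let $\mathcal M$ be the set of finite nonnegative measures on $[0,T]$ that charge $(0,T]$. For $\kappa\in\mathcal R_\infty$, define the *collapse exponent*

$$\beta(\kappa)=\inf_{\mu\in\mathcal M}\frac{\operatorname{Var}\mu(Y^\kappa)}{\operatorname{Var}\mu(\sigma_0w^0)}. \tag{8}$$

It does not depend on $\bar x_0$, $\theta$ or $b$.

**Proposition 6.** *The infimum in (8) is positive and attained, and $\beta$ is strictly decreasing on $\mathcal R_\infty$. If $v=0$, then*

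$$\beta=\frac{1-\rho^2}{\rho^2(1+\lambda)},\qquad\lambda=\max_{\|g\|_H=1}Q_\kappa(g)>0. \tag{9}$$

*The only maximizers are $\pm g^*$, where $g^*\ge0$ solves*

$$\lambda\ddot g+Vg=0,\qquad g_0=0,\qquad\lambda\dot g_T=(c+\hat q)g_T, \tag{10}$$

*and the measure $\nu=Vg^*dt+(c+\hat q)g^*_T\delta_T$ attains (8).*

*Proof.* Suppose that $v>0$. The covariance of $Y$ is continuous and strictly positive on $[0,T]^2$. The reciprocal of the ratio in (8) is then weakly continuous on the probability measures, so it attains a finite positive maximum.

Suppose that $v=0$. The form $Q_\kappa$ is nonzero and weakly continuous on bounded subsets of $H$, so the maximum in (9) is positive and attained. The absolute value of a maximizer is a maximizer, so we may take $g^*\ge0$. The Euler–Lagrange equation reads

$$\lambda\langle g^*,h\rangle_H=\nu(h),\qquad h\in H, \tag{11}$$

which gives (10). Every maximizer solves the same equation, whose solutions with $g_0=0$ form a line. This proves uniqueness up to sign.

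By (7), $\|h\|_\kappa^2\le\sigma_1^{-2}(1+\lambda)\|h\|_H^2$. Hence (6) gives $\operatorname{Var}\mu(Z)\ge\sigma_1^2(1+\lambda)^{-1}\operatorname{Var}\mu(w^0)$ for every $\mu$. Moreover, (7) and (11) imply

$$\nu(h)=\frac{\sigma_1^2\lambda}{1+\lambda}\langle g^*,h\rangle_\kappa. \tag{12}$$

Thus $\operatorname{sd}\nu(w^0)=\lambda$ and $\operatorname{sd}\nu(Z)=\sigma_1\lambda/\sqrt{1+\lambda}$. Equality holds for $\nu\in\mathcal M$, which proves (9).

For any $v\ge0$,

$$\operatorname{Cov}(Y_s,Y_t)=ve^{-K_s-K_t}+\sigma_1^2\int_0^{s\wedge t}e^{-(K_s-K_r)-(K_t-K_r)}dr.$$

This is nonincreasing in $\kappa$, and strictly decreasing when $s,t>0$. Testing (8) for $\kappa_2$ with a minimizer for $\kappa_1$ gives $\beta(\kappa_2)<\beta(\kappa_1)$. ∎

**Theorem 7.** *Let $N=\infty$ and $\kappa\in\mathcal R_\infty$. Let $\mu$ attain (8), taking $\mu=\nu$ if $v=0$. Put*

$$G(z)=\Phi^{-1}\mathbb P\big(L_T\le\Phi(z)\big),\qquad d=\frac{\mu(m)}{\operatorname{sd}\mu(\sigma_0w^0)}.$$

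*(i) The function $G(z)-\sqrt\beta\,z$ is nondecreasing, finite for large $z$, and at most $d$. As $\varepsilon\downarrow0$,*

$$\mathbb P(L_T>1-\varepsilon)=\varepsilon^{\beta}\exp\big(O(\sqrt{\log(1/\varepsilon)})\big). \tag{13}$$

*(ii) If $v=0$, then as $z\to\infty$,*

$$G(z)=\sqrt\beta\,z+d+o(1),\qquad d=\frac1{\sigma_0}\Big((\bar x_0-\theta)\dot g^*_0+\int_0^Tb(t)\dot g^*_t\,dt\Big). \tag{14}$$

*Proof.* Put $\ell=\beta^{-1/2}$ and

$$\Psi(w)=-\Phi^{-1}S_T(Y,m+\sigma_0w),\qquad w\in\mathcal C_0.$$

Then $L_T=\Phi(\Psi(w^0))$, and $\Psi$ is finite, continuous and nonincreasing. Rescale $\mu$ so that $\operatorname{Var}\mu(Y)=1$. Then $\mu(m)=\ell d$, and $\zeta(w)=-\sigma_0\mu(w)/\ell$ is standard normal under Wiener measure.

*Step 1: a lower bound on the loss.* Survival implies $\mu(Y+m+\sigma_0w)>0$, since $\mu\ge0$. Hence $\Psi\ge\ell(\zeta-d)$, and so $G(z)\le z/\ell+d$.

*Step 2: a Lipschitz bound.* Let $g\in H$. We claim that some $y\in\ell\|g\|_H\mathbb B_Y$ satisfies $y\ge\sigma_0g$ pointwise. Otherwise, a signed measure $\mu'$ strictly separates this compact convex ball from the closed convex set $\{f\in\mathcal C:f\ge\sigma_0g\}$. It is bounded below on the latter set, so $\mu'\ge0$. By (6),

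$$\ell\|g\|_H\operatorname{sd}\mu'(Y)<\sigma_0\mu'(g)\le\|g\|_H\operatorname{sd}\mu'(\sigma_0w^0).$$

Thus $\mu'\in\mathcal M$, and the inequality contradicts (8).

The claim, monotonicity and (G2) give $\Psi(w-g)\le\Psi(w)+\ell\|g\|_H$. Applying (G3) to $w^0$ and the set $\{\Psi\le z\}$ yields $G(z+\ell r)\ge G(z)+r$ for $r\ge0$. Since $\Psi$ is finite, $G(z)>-\infty$ for large $z$. With Step 1, this gives

$$\mathbb P(L_T>\Phi(z))=\Phi\big(-\sqrt\beta\,z+O(1)\big).$$

Taking $\varepsilon=\Phi(-z)$ proves (i).

*Step 3: reduction of (ii) to extremal paths.* Let $v=0$, so that $Y=Z$. Fix $\eta>0$, and choose a compact set $A\subset\{\zeta\le\eta\}$ in $\mathcal C_0$ of Wiener measure at least $1/2$. Define

$$z(r)=\max\{\Psi(w-rg):w\in A,\ \|g\|_H\le1\}.$$

By (G3), $G(z(r))\ge r$. Step 1 then gives $z(r)\ge\ell(r-d)$. We will show that

$$\limsup_{r\to\infty}\,\big(z(r)-\ell r\big)\le d_\eta:=-\ell d+(1+\ell)\eta. \tag{15}$$

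This implies that the limit of the monotone function $G(z)-z/\ell$ is at least $-d_\eta/\ell$. Letting $\eta\downarrow0$ then shows that the limit is $d$.

Take $r_j\to\infty$ realizing the upper limit in (15), with maximizers $(w_j,g_j)$. Passing to a subsequence, assume that $w_j\to w\in A$. Since $\Psi$ is nonincreasing, we may replace $g_j$ by its absolute value. By (G2),

$$\ell(r_j-d)\le z(r_j)\le\max_A\Psi+r_j\sigma_0\|g_j\|_\kappa.$$

By (7) and (9), $\sigma_0\|g_j\|_\kappa\le\ell\|g_j\|_H\le\ell$. It follows that $\|g_j\|_H\to1$ and $Q_\kappa(g_j)\to\lambda$. Every weak limit point of $(g_j)$ is thus a nonnegative maximizer in (9), and so equals $g^*$. Since the norms also converge, $g_j\to g^*$ strongly in $H$.

*Step 4: a change of measure.* Because $m_0>0$ and $\mu(\{0\})=0$, there is $\varphi\in\mathcal C_0$ with

$$\varphi+m+\sigma_0w>0\ \text{ on }[0,T],\qquad\mu(\varphi+m+\sigma_0w)<\eta.$$

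Let $\mathcal O$ be a sufficiently small open ball around $\varphi$ in $\mathcal C_0$. For all large $j$, every $f\in\mathcal O$ then satisfies $f+m+\sigma_0w_j>0$ and

$$\mu(f)<\eta-\ell d+\ell\zeta(w)\le d_\eta.$$

The probability $p=\mathbb P(Z\in\mathcal O)$ is positive and does not depend on $j$.

For $h\in H$, let $I(h)$ be the Paley–Wiener integral associated with $Z$. It is linear in $h$, centered, and has variance $\|h\|_\kappa^2$. By (12) and the normalization of $\mu$, we have $I(\sigma_0g^*)=\ell\mu(Z)$. With $h_j=r_j\sigma_0g_j$, the Cauchy–Schwarz inequality gives

$$\mathbb E[I(h_j)\mid Z\in\mathcal O]\le r_j\big(\ell d_\eta+\sigma_0p^{-1/2}\|g_j-g^*\|_\kappa\big)=\ell d_\eta r_j+o(r_j).$$

The Cameron–Martin formula, Jensen's inequality and $\|h_j\|_\kappa\le\ell r_j$ now yield

$$\begin{aligned}\Phi(-z(r_j))&\ge\mathbb P(Z-h_j\in\mathcal O)=\mathbb E\big[\mathbf 1_{\{Z\in\mathcal O\}}e^{-I(h_j)-\|h_j\|_\kappa^2/2}\big]\\&\ge p\exp\big(-\tfrac12\ell^2r_j^2-\ell d_\eta r_j-o(r_j)\big).\end{aligned}$$

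Since $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$, we obtain $z(r_j)\le\ell r_j+d_\eta+o(1)$. This proves (15).

Finally, (10) gives $\nu([0,T])=\lambda\dot g^*_0$, and (11) gives $\nu(m-m_0)=\lambda\int_0^Tb\,\dot g^*dt$. Dividing $\nu(m)$ by $\operatorname{sd}\nu(\sigma_0w^0)=\sigma_0\lambda$ gives the formula for $d$. ∎

For a Vasicek law with asset correlation $\varrho$, the function $G$ is affine with slope $\sqrt{(1-\varrho)/\varrho}$. So when $v=0$, the upper tail of the loss is asymptotically Vasicek in the sense of (14), with effective correlation

$$\varrho_{\rm eff}=\frac1{1+\beta}=\frac{\rho^2(1+\lambda)}{1+\rho^2\lambda}>\rho^2.$$

Risk aversion strictly increases this correlation.

### 5.5. Large Finite Populations

**Theorem 8.** *Every $\kappa\in\mathcal R_\infty$ belongs to $\mathcal R_N$ for all large $N$. In the $N$-bank equilibrium,*

$$\mathbb P(\text{all }N\text{ banks default by time }T)=N^{-\beta(\kappa)}\exp\big(O(\sqrt{\log N})\big). \tag{16}$$

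*For $\kappa_1<\kappa_2$ in $\mathcal R_\infty$, raising $\kappa_1$ to $\kappa_2$ therefore multiplies this probability by $N^{\beta(\kappa_1)-\beta(\kappa_2)+o(1)}\to\infty$. If $v=0$ and $0<\alpha\le1/2$, the same change strictly lowers $\mathbb P(L_T^{[N]}>\alpha)$ for all large $N$.*

*Proof.* Smooth dependence of (3) on the parameter $1/N$ gives solvability for large $N$ and $\|k^N-k^\infty\|_\infty=O(1/N)$. Construct the $N$-bank states $x^{i,N}$ and the limiting states $x^i=\bar x+Y^i$ from the same initial values and noises. Put $D^i=x^{i,N}-x^i$, and let $\bar D$ and $\bar Y$ be the averages over $i\le N$. Then $D^i_0=0$ and

$$\dot D^i=k^N(\bar D-D^i)+k^N\bar Y+(k^\infty-k^N)Y^i.$$

Gronwall's lemma gives

$$\max_i\|D^i\|_\infty\le C\Big(\|\bar Y\|_\infty+\frac1N\max_i\|Y^i\|_\infty\Big).$$

The process $\bar Y$ has the law of $Y/\sqrt N$, and $\|Y\|_\infty$ has a Gaussian tail by Fernique's theorem. Hence, for fixed $\eta\in(0,m_0)$, we have $\max_i\|D^i\|_\infty\le\eta$ outside an event whose probability is exponentially small in $N$.

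Outside that event, $NL_T^{[N]}$ lies between the numbers of limiting states $x^1,\dots,x^N$ that default for the thresholds $\theta-\eta$ and $\theta+\eta$. Given $w^0$, these numbers are binomial, and their success probabilities are the corresponding limiting losses $L^-$ and $L^+$. Both losses satisfy (13) with the same $\beta$. Now (16) follows from

$$\Big(1-\frac1N\Big)^N\mathbb P\Big(L^\pm>1-\frac1N\Big)\le\mathbb E(L^\pm)^N\le\mathbb P\Big(L^\pm>1-\frac{\log^2N}N\Big)+e^{-\log^2N}.$$

The same bounds on $NL_T^{[N]}$, the law of large numbers and continuity in $\theta$ show that $L^{[N]}_T\to L_T$ in probability. When $v=0$ and $0<\alpha\le1/2$, Theorem 5 gives

$$\limsup_N\mathbb P(L_T^{[N],\kappa_2}>\alpha)\le\mathbb P(L_T^{\kappa_2}\ge\alpha)<\mathbb P(L_T^{\kappa_1}>\alpha)\le\liminf_N\mathbb P(L_T^{[N],\kappa_1}>\alpha).$$

This proves the last statement. ∎

### 5.6. Sharpness of the Comparisons

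**Proposition 9.** *Fix all parameters except $\bar x_0$ and $b$, and fix $\kappa_1<\kappa_2$ in $\mathcal R_N$. In each case below, there are $\bar x_0>\theta$ and a constant $b$ for which the stated reversal occurs.*

*(a) $N=\infty$, $v=0$ and $1/2<\alpha<1$: the probability $\mathbb P(L_T>\alpha)$ is strictly larger under $\kappa_2$.*

*(b) $N<\infty$, $v=0$ and $2\le j\le N$: the probability of at least $j$ defaults by time $T$ is strictly larger under $\kappa_2$.*

*(c) $N=\infty$ and $v>0$: with positive probability, $L_T^{\kappa_1}<1/2<L_T^{\kappa_2}$.*

*Proof.* For (a) and (b), take $m_t=-r+M(T-t)$ with $M$ large. For a continuous process $X$, the event $\{X+m>0\text{ on }[0,T]\}$ increases to $\{X_T>r\}$ as $M\to\infty$. Put $s_\kappa^2=\sigma_1^2\int_0^Te^{-2(K_T-K_t)}dt$, which strictly decreases with $\kappa$.

(a) Take $r=0$. As $M\to\infty$, the loss converges to $\Phi(-\sigma_0w^0_T/s_\kappa)$. Hence

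$$\mathbb P(L_T>\alpha)\to\Phi\Big(-\frac{s_\kappa\Phi^{-1}(\alpha)}{\sigma_0\sqrt T}\Big),$$

which strictly increases with $\kappa$ when $\alpha>1/2$.

(b) Put $p=N-j+1<N$. As $M\to\infty$, the probability of fewer than $j$ defaults tends to the probability that at least $p$ of the variables $x^i_T-\mathbb Ex^i_T$ exceed $r$. The mean of any $p$ of these exchangeable Gaussian variables has variance

$$\Sigma_\kappa=\sigma_0^2T+\frac{\sigma_1^2T}N+s_\kappa^2\Big(\frac1p-\frac1N\Big),$$

and it is independent of their deviations from that mean. The limiting probability therefore lies between a positive constant times $\Phi(-(r+1)/\sqrt{\Sigma_\kappa})$ and $\binom Np\Phi(-r/\sqrt{\Sigma_\kappa})$. Since $\Sigma_{\kappa_2}<\Sigma_{\kappa_1}$, it suffices to take $r$ large and then $M$ large.

(c) Take $b=0$ and $\bar x_0=\theta+r$. For $\epsilon\in(0,1)$, choose $w\in\mathcal C_0$ such that

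$$m_t+\sigma_0w_t=r+(\epsilon-r)t/T+Mt(T-t).$$

As $M\to\infty$, the value of $1-L_T$ on this path tends to

$$\mathbb P(Y_0>-r,\ Y_T>-\epsilon)=\Phi(\epsilon/\operatorname{sd}Y_T)-\mathbb P(Y_0\le-r,\ Y_T>-\epsilon). \tag{17}$$

The correlation $\varrho_\kappa$ of $Y_0$ and $Y_T$ is positive, with $\varrho_\kappa^2=v/(v+\sigma_1^2\int_0^Te^{2K_t}dt)$. Minimizing the Gaussian exponent over the quadrant shows that the last probability in (17) is $\exp(-I_\kappa r^2+o(r^2))$ as $r\to\infty$, uniformly in $\epsilon$, where

$$I_\kappa=\frac1{2v(1-\varrho_\kappa^2)}.$$

By Lemma 2, $I_{\kappa_2}<I_{\kappa_1}$. Choose $I$ strictly between them and set $\epsilon=e^{-Ir^2}$. For large $r$, the quantity (17) exceeds $1/2$ under $\kappa_1$ and is below $1/2$ under $\kappa_2$. The required inequalities thus hold on $w$ for large $M$, and by continuity on a neighborhood of $w$. ∎

### 5.7. An Explicit Case

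Take $v=0$, $\kappa=a=\xi=0$, $q=k^2$ and $\hat q=k$ for a constant $k>0$. In the infinite population, $\Pi\equiv k$ and $V\equiv k^2$. The solution of (10) is then proportional to $\sin(\vartheta t/T)$, and $\lambda=\tan^2\vartheta$. Formula (9) becomes

$$\beta=\frac{1-\rho^2}{\rho^2}\cos^2\vartheta,\qquad\text{where }\vartheta\tan\vartheta=kT,\quad0<\vartheta<\frac\pi2. \tag{18}$$

The proof of (16) uses only that the finite-population rate is within $O(1/N)$ of its limit. It therefore also covers the uncontrolled model with common noise of Carmona et al. (2015, Section 2.4), with lending rate $k$, equal initial reserves and $0<\rho<1$. Thus (18) gives the exact exponent of flocking to default in that model. It decreases from $(1-\rho^2)/\rho^2$ to $0$ as $kT$ grows.

## 6. Conclusion

In the risk-sensitive interbank game, the effect of risk aversion depends on the size of the crisis. The market average is unaffected, and the first default time is stochastically nondecreasing in risk aversion. With equal initial reserves, the limiting loss becomes less likely to exceed any positive level up to one half, and one half is the largest level for which this holds for all parameters. At the same time, banks track the market more closely, which makes the total collapse of a large market polynomially more likely.

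Three questions remain open. For $v=0$, our results show that the loss distribution functions for two degrees of risk aversion must cross above $1/2$, but not that they cross only once. For $v>0$, we have not identified the limit of $G(z)-\sqrt\beta\,z$. Finally, removing defaulted banks from the market would destroy the Gaussian structure and require other methods.

## References

Adler, R. J., Moldavskaya, E., and Samorodnitsky, G. (2014). On the existence of paths between points in high level excursion sets of Gaussian random fields. *Annals of Probability*, 42:1020–1053.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176.

Bernou, A., Le Gall, T., and Liu, Y. (2025). Convex order and increasing convex order for McKean–Vlasov processes with common noise. arXiv:2504.17576.

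Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

Bush, N., Hambly, B. M., Haworth, H., Jin, L., and Reisinger, C. (2011). Stochastic evolution equations in portfolio credit modelling. *SIAM Journal on Financial Mathematics*, 2:627–664.

Carmona, R., Fouque, J.-P., and Sun, L.-H. (2015). Mean field games and systemic risk. *Communications in Mathematical Sciences*, 13:911–933.

Chen, T. and Huang, M. (2026). Risk-sensitive linear-quadratic-Gaussian graphon mean-field games. arXiv:2604.23313.

Dębicki, K., Hashorva, E., and Kriukov, N. (2020). Pandemic-type failures in multivariate Brownian risk models. arXiv:2008.07480.

Deng, F., Vidyashankar, A. N., and Collamore, J. F. (2025). Sharp large deviations and Gibbs conditioning for threshold models in portfolio credit risk. arXiv:2509.19151.

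Duncan, T. E. (2013). Linear-exponential-quadratic Gaussian control. *IEEE Transactions on Automatic Control*, 58:2910–2911.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301.

Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.

Garnier, J., Papanicolaou, G., and Yang, T.-W. (2013). Large deviations for a mean field model of systemic risk. *SIAM Journal on Financial Mathematics*, 4:151–184.

Glasserman, P., Kang, W., and Shahabuddin, P. (2007). Large deviations in multifactor portfolio credit risk. *Mathematical Finance*, 17:345–379.

Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer.

Kuelbs, J. and Li, W. V. (1998). Some shift inequalities for Gaussian measures. In *High Dimensional Probability*, pages 233–243. Birkhäuser.

Liu, H., Firoozi, D., and Breton, M. (2023). LQG risk-sensitive single-agent and major-minor mean-field game systems: A variational framework. arXiv:2305.15364.

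Mallein, B. and Miłoś, P. (2015). Brownian motion and random walk above quenched random wall. arXiv:1507.08578.

Milman, E., Nakamura, S., and Tsuji, H. (2026). Gaussian inequalities with different covariance matrices: the heterovariant Gaussian Brunn–Minkowski inequality. arXiv:2610.13596.

Mudholkar, G. S. (1966). The integral of an invariant unimodal function over an invariant convex set: an inequality and applications. *Proceedings of the American Mathematical Society*, 17:1327–1333.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Ren, X. Y. and Firoozi, D. (2024). Risk-sensitive mean field games with common noise: A theoretical study with applications to interbank markets. arXiv:2403.03915.

Tembine, H., Zhu, Q., and Başar, T. (2014). Risk-sensitive mean-field games. *IEEE Transactions on Automatic Control*, 59:835–850.

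Vasicek, O. (2002). The distribution of loan portfolio value. *Risk*, 15(12):160–162.
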